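# Minimax Eigenvalue Regions for Koopman Operators and Spectral Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the eigenvalues of a Koopman (Markov transfer) operator can be learned from $n$ observed transitions in dimension $d$. Known rates require the whole operator to be well behaved, which leaves two questions:

(1) What is the optimal accuracy when only the eigenfunctions are smooth, and the operator may be non-normal, non-compact and without any eigenvalue gap?

(2) Can spurious eigenvalues be avoided when each state is observed with a single random successor?

We settle both. If the left and right eigenfunctions have Sobolev smoothness at least $\alpha$, the minimax accuracy is $n^{-\min\{1/2,\,2\alpha/d\}}$, up to a factor $\sqrt{\log n}$ at $\alpha=d/4$. It is attained in polynomial time by a confidence region that fits in a bounded number of discs. For every fixed system the region eventually lies within this distance of true eigenvalues, and no method can make that last guarantee uniform. The construction adapts the doubly robust value intervals of off-policy evaluation. It also gives the minimax exponent for estimating the spectral gap of a reversible chain.

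## 1 Introduction

The decay rates, frequencies and metastable time scales of a dynamical system are read off the eigenvalues of its Koopman operator. How well can they be learned from data? The usual method estimates the operator on a function space and diagonalizes the estimate [2, 3]. Its rates are inherited from operator estimation [4], so they depend on how the operator treats functions unrelated to the eigenvalue of interest. Two problems remain.

- The guarantees need structure such as self-adjointness, compactness or an invariant function space. What is the optimal rate if we assume only that the relevant eigenfunctions are smooth?
- Estimated operators have spurious eigenvalues. Residual tests remove them, but for stochastic systems these tests use several independent successors of the same state [9]. What is possible with one?

Our answers start from an idea of Jiang and Huang [1]. They bound a policy's value using a bi-affine objective that is exact as soon as *either* argument is correct, so their two function classes need no closure under the dynamics. An eigenvalue has the same structure, with its left and right eigenfunctions as the two arguments.

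We use this structure to build a confidence region that is valid and small for an arbitrary transition kernel (Sec. 4.1). A one-pass estimator gives it radius $O(n^{-1/2})$ whenever the smoothness exceeds $d/4$ (Sec. 4.2). This is half the smoothness that a Sobolev space needs to have a reproducing kernel. Below $d/4$ the radius is $O(n^{-2\alpha/d})$, and both rates are optimal (Sec. 4.3). For reversible chains we obtain a point estimate of the spectral gap (Sec. 5).

**On Trajectory Data.** We work with independent transitions. If a stationary trajectory has $\beta$-mixing coefficients $\beta(\cdot)$, then $n$ transitions spaced $t$ apart are within total variation $n\beta(t-1)$ of independent ones [20]. Under geometric mixing, our upper bounds therefore lose a logarithmic factor in sample size.

## 2 Preliminaries

**Koopman Operators.** We observe $n$ independent copies of a pair $(X,X')\sim P$ of states in the torus $\mathbb T^d$. The Koopman operator is $\mathcal Kq(x)=\mathbb E[q(X')\mid X=x]$.

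**Assumption 1.** The laws of $X$ and $X'$ have Lebesgue densities at most $B$.

The pair need not be stationary or have a joint density, so deterministic dynamics are included. For complex functions $w,q\in L^2=L^2(\mathbb T^d)$, put
$$\langle w,q\rangle=\mathbb E[\overline{w(X)}q(X)],\qquad L_z(w,q)=\mathbb E\big[\overline{w(X)}\,(q(X')-zq(X))\big].$$
By Cauchy–Schwarz,
$$|\langle w,q\rangle|\le B\|w\|_{L^2}\|q\|_{L^2},\qquad |L_z(w,q)|\le B(1+|z|)\|w\|_{L^2}\|q\|_{L^2}.\tag{1}$$
We call $\phi$ a *right eigenfunction* for $\lambda$ if $L_\lambda(\cdot,\phi)\equiv0$, that is, $\mathcal K\phi(X)=\lambda\phi(X)$ almost surely. We call $\psi$ a *left eigenfunction* if $L_\lambda(\psi,\cdot)\equiv0$. Under stationarity this means $\mathcal K^*\psi=\bar\lambda\psi$.

**Function Classes.** Let $e_1,e_2,\dots$ be the real orthonormal trigonometric basis ordered by frequency, so $|e_i|\le\sqrt2$. Group it into levels $\mathbf e_\ell=(e_i)_{2^\ell\le i<2^{\ell+1}}$ for $\ell\ge0$. For $f=\sum_\ell f_\ell^\top\mathbf e_\ell$, let
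$$\|f\|_a^2=\sum_\ell4^{a\ell}\|f_\ell\|^2.$$
This is equivalent to the Sobolev norm of order $ad$. Fix $a,b>0$, and let $\mathcal Q$ and $\mathcal W$ be the unit balls of $\|\cdot\|_a$ and $\|\cdot\|_b$.

**Target and Rate.** For $\kappa\ge1$, let $\Lambda_\kappa$ be the set of $\lambda\in\mathbb C$ having a right eigenfunction $\phi\in\mathcal Q$ and a left eigenfunction $\psi\in\mathcal W$ with $|\langle\psi,\phi\rangle|\ge1/\kappa$. Thus $\kappa$ bounds the eigenvalue's condition number, measured in Sobolev norms. Under stationarity, $\Lambda_\kappa$ lies in the unit disc.

With $s=\min\{a,b\}$ and $n\ge3$, define
$$\varepsilon_n=\begin{cases}n^{-1/2},&s>1/4,\\ (\log n/n)^{1/2},&s=1/4,\\ n^{-2s},&s<1/4.\end{cases}$$
The algorithm is given $(a,b,B,\kappa)$. Constants in upper bounds depend only on these four numbers.

## 3 Related Work

**Learning Koopman Spectra.** Extended dynamic mode decomposition [2] converges in the strong operator topology under suitable conditions [3], which does not exclude spurious eigenvalues. Webber et al. [5] bound approximation and sampling errors of the variational method for reversible dynamics. Recent work treats learning from a finite trajectory [6] and the invariance and compactness of Koopman operators on function spaces [7]. Hsu et al. [10] estimate spectral gaps on finite state spaces.

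**Limits of Existing Rates.** The closest statistical work is by Kostic et al. [4]. Their eigenvalue bounds concern compact self-adjoint operators under a source condition in a reproducing kernel Hilbert space. The bounds follow the operator-norm error, which is slower than $n^{-1/2}$, and the minimax analysis is for that norm. We know of no earlier minimax rate for eigenvalues under eigenfunction smoothness alone.

**Spurious Eigenvalues.** Residual dynamic mode decomposition [8] tests the $L^2$ norm of $(\mathcal K-z)q$. Its stochastic version [9] uses batched successors to separate that residual from the transition variance. We test residuals against smooth functions, on both sides, and need no batching.

**Double Robustness.** Pairing two restricted classes through an objective that either one can make exact is the idea of [1]. Two-sided Rayleigh quotients and residuals are classical for matrices [11, 12].

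**Other Ingredients.** The threshold $d/4$ is familiar from quadratic functionals [13], and Robins et al. [14] use hyperbolic truncation. Kong and Valiant [15] estimate spectral moments with ordered products of independent samples. We also use Girko's Hermitization [16], and the norm in Lemma 5 is Pisier's operator Hilbert space norm [17]. The lower bounds use random signs [18] and moment matching [19].

## 4 The Minimax Eigenvalue Regions

We first derive the region with exact expectations, then estimate it, and then show that its size is optimal. Deferred proofs are in Appendices A–C.

### 4.1 The Region under Exact Expectations

**Lemma 1 (Eigenvalue Error Lemma).** If $\phi$ is a right eigenfunction for $\lambda$, then $L_z(w,\phi)=(\lambda-z)\langle w,\phi\rangle$ for every $w$. If $\psi$ is a left eigenfunction, then $L_z(\psi,q)=(\lambda-z)\langle\psi,q\rangle$ for every $q$.

*Proof.* Take $z'=\lambda$ in the identity
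$$L_z(w,q)-L_{z'}(w,q)=(z'-z)\langle w,q\rangle.\qquad\square\tag{2}$$

**Value Intervals in a Nutshell.** In [1], the realizability of one class makes an interval valid, and that of the other makes it short. Here the unknown $z$ is part of the equation and there can be many solutions. Identity (2) supplies the replacement. If $q$ nearly solves the right equation at $z$ and $w$ nearly solves the left equation at $z'$, then either $z\approx z'$ or the two functions are nearly orthogonal. Smooth classes have room for few nearly biorthogonal pairs.

**Derivation of the Region.** Call $(w,q)\in\mathcal W\times\mathcal Q$ an *$r$-witness at $z$* if
$$|\langle w,q\rangle|\ge\frac1{4\kappa},\qquad \sup_{w'\in\mathcal W}|L_z(w',q)|\le r,\qquad \sup_{q'\in\mathcal Q}|L_z(w,q')|\le r.$$
Each class both supplies candidates and tests the candidates of the other. Let $\Omega(r)$ be the set of $z$ that have an $r$-witness.

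**Properties of the Region.**

**Theorem 2 (Validity).** $\Omega(r)$ contains every point within $r/B$ of $\Lambda_{4\kappa}$.

*Proof.* By Lemma 1 and (1), the two eigenfunctions form a witness. $\square$

**Theorem 3 (Tightness).** Let $N=\lfloor6(8B\kappa)^{1/(a+b)}\rfloor+1$. For every $r\ge0$, the set $\Omega(r)$ is covered by $N$ closed discs of radius $16N\kappa r$.

The radius is linear in $r$, with no assumption on the resolvent or on the rest of the spectrum. The discs are also eventually centered at true eigenvalues.

**Theorem 4 (No Spurious Points).** For each $P$ there is $r_0>0$ such that, for $r\le r_0$, every point of $\Omega(r)$ is within $8\kappa r$ of $\Lambda_{4\kappa}$.

**Remark 1 (Number of discs).** For an ergodic rotation of the torus, the Fourier modes are left and right eigenfunctions with distinct eigenvalues. Then $|\Lambda_\kappa|\asymp\kappa^{1/(a+b)}$, so $N$ has the right order.

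**Remark 2 (Both sides are needed).** On the circle, let $X$ be uniform and let $X'$ be a uniformly chosen solution of $2X'=X$. Then $\phi_z(x)=\sum_{j\ge0}z^j\exp(2\pi\mathrm i\,2^jx)$ satisfies $\mathcal K\phi_z=z\phi_z$. Its norm $\|\phi_z\|_a$ is bounded on $|z|\le2^{-a-1}$. Smooth right eigenfunctions alone thus allow a whole disc of eigenvalues.

### 4.2 The Region from Finite Samples

We cannot simply replace $L_z$ by its sample average, because point evaluations are unbounded on $\mathcal Q$ when $a\le1/2$. We instead estimate whether a witness exists, without finding one.

**Coordinates.** Write $q=\sum_\ell2^{-a\ell}u_\ell^\top\mathbf e_\ell$ and $w=\sum_\ell2^{-b\ell}v_\ell^\top\mathbf e_\ell$. Both classes become the unit ball of $\ell^2$. Define operators $G$ and $M_z$ by
$$\langle w,q\rangle=v^*Gu,\qquad L_z(w,q)=v^*M_zu.$$
The two suprema in the definition of a witness are $\|M_zu\|$ and $\|M_z^*v\|$.

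For observation $t$, let $A_t$ be the matrix whose $(\ell',\ell)$ block is
$$2^{-a\ell-b\ell'}\;\mathbf e_{\ell'}(X_t)\big(\mathbf e_\ell(X_t')-z\mathbf e_\ell(X_t)\big)^\top\;\mathbb 1\{2^{-a\ell-b\ell'}\ge\varepsilon_n\}.$$
It has $O(n^2)$ nonzero rows and columns. Put
$$\bar M_z=\mathbb EA_t,\qquad J_t=\begin{pmatrix}0&-A_t^*\\A_t&0\end{pmatrix},\qquad J=\mathbb EJ_t.$$

**Lemma 5 (Truncation and Noise).** There are constants $C_0$ and $C_1\ge2B$ such that, with $\sigma=C_1\sqrt n\,\varepsilon_n$, for all $|z|\le2$ and all positive semidefinite $\Sigma$,
$$\|\bar M_z-M_z\|\le C_0\varepsilon_n,\qquad \|\mathbb E[J_t\Sigma J_t^*]\|_{\rm HS}\le\sigma^2\|\Sigma\|_{\rm HS}.$$

The use of the Hilbert–Schmidt norm is what produces the threshold $1/4$.

**A Score for Witnesses.** Define
$$S(z,r)=\sup_{u,v\ne0}\frac{|v^*Gu|}{\sqrt{\|u\|^2+r^{-2}\|\bar M_zu\|^2}\,\sqrt{\|v\|^2+r^{-2}\|\bar M_z^*v\|^2}}=\big\|\Pi_L^{1/2}G\,\Pi_R^{1/2}\big\|,\tag{3}$$
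where $\Pi_R=r^2(r^2+\bar M_z^*\bar M_z)^{-1}$ and $\Pi_L=r^2(r^2+\bar M_z\bar M_z^*)^{-1}$. These are the diagonal blocks of
$$\Pi=r(r+J)^{-1}=r(r-J)(r^2-J^2)^{-1}.$$

We estimate $\Pi y$ by one pass of damped gradient descent–ascent on $L_z$. With $\eta=1/(\sigma\sqrt n)$, set
$$y_0=y,\qquad y_t=y_{t-1}-\eta(r+J_t)y_{t-1},\qquad \hat\Pi y=\eta r\sum_{t=0}^{n-1}y_t.\tag{4}$$

**Lemma 6 (One-Pass Estimation).** For $|z|\le2$, $0<r\le2B$ and unit vectors $x,y$,
$$\mathbb E|x^*(\hat\Pi-\Pi)y|^2\le45\,C_1\varepsilon_n/r.$$

Only a constant number of entries is needed. Choose $p$ with $B((2/p)^a+(2/p)^b)\le1/(16\kappa)$. Estimate the leading $p\times p$ corners of $\Pi_L$ and $\Pi_R$ by (4). Take their Hermitian parts and clip the eigenvalues to $[0,1]$. Estimate the leading $p\times p$ corner of $G$ by its sample mean. Substituting these three matrices in the right side of (3) gives an estimate of $S(z,r)$.

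**The Algorithm.** Split the data into $m=2+\lceil\log_2(1/\delta)\rceil$ blocks of size $n'=\lfloor n/m\rfloor\ge3$. Let $\hat S(z,r)$ be a median of the $m$ block estimates. Start at level $j=0$ with the four closed unit squares tiling $[-1,1]^2\subset\mathbb C$.

1. Keep a square with center $z$ if $\hat S(z,r_j)\ge3/(8\kappa)$, where $r_j=2B\,2^{-j}$.
2. Split each kept square into four, and repeat at level $j+1$.
3. Stop at the last level $j_*$ with $2^{-j_*}\ge C_2\varepsilon_{n'}$, for a large constant $C_2$. Output the union $\hat\Omega$ of the squares kept at that level.

If no level qualifies, output $[-1,1]^2$. The procedure uses polynomially many arithmetic operations and basis evaluations.

**Theorem 7 (Main Result).** Under Assumption 1, the following hold together with probability at least $1-\delta$.

1. $\hat\Omega$ contains every $\lambda\in\Lambda_\kappa$ with $|\lambda|\le1$.
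2. $\hat\Omega$ is covered by $N$ discs of radius $C\varepsilon_{n'}$.
3. If $n'\ge n_0(P,a,b,B,\kappa)$, every point of $\hat\Omega$ is within $C\varepsilon_{n'}$ of $\Lambda_{4\kappa}$.

**Remark 3 (Other state spaces).** The proof uses only that the basis is orthonormal and complete, with $\|\mathbf e_\ell(x)\|^2=O(2^\ell)$. It therefore also applies to wavelets on a cube and to Laplace eigenfunctions on a closed manifold.

### 4.3 Optimality

Let $\mathcal P_0$ be the chains with uniform stationary law and transition density in $[1/2,3/2]$. In the lower bounds, $\kappa$ exceeds a constant depending only on $(a,b,d)$.

**Theorem 8 (Lower Bound).** There is $c_0>0$ such that the following holds for all large $n$ and all $N'\ge1$. For any procedure that outputs $N'$ discs of radius $c_0n^{-\min\{1/2,2s\}}/N'$, there is a chain in $\mathcal P_0$ on which the discs cover $\Lambda_\kappa$ with probability less than $1/2$.

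The missed eigenvalue is simple and at constant distance from the rest of the spectrum. So rapid mixing and an eigenvalue gap do not improve the rate. Nor can extra smoothness of one eigenfunction compensate for roughness of the other.

The dependence of $n_0$ on $P$ is also unavoidable.

**Proposition 9 (No Uniform Certification).** There is $c>0$ such that the following holds for every $n$. Suppose a procedure covers $\Lambda_\kappa$ with probability at least $0.9$ throughout $\mathcal P_0$. Then, on some reversible chain in $\mathcal P_0$, its output contains a point at distance at least $c/2$ from the spectrum with probability at least $0.8$.

## 5 On Spectral Gaps of Reversible Chains

The spurious point in Proposition 9 lies between true eigenvalues. At the edge of a self-adjoint spectrum, uniform point estimation is possible.

Suppose $(X,X')$ is exchangeable, so that $\mathcal K$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Let $\lambda_2$ be the top of its spectrum on mean-zero functions. The spectral gap is $1-\lambda_2$. Take $b=a$. Let $\mathcal R$ be the class of such laws that satisfy Assumption 1 and for which $\lambda_2$ has a mean-zero eigenfunction $\phi\in\mathcal Q$ with $\langle\phi,\phi\rangle\ge1/\kappa$.

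**Theorem 10 (Spectral Gap).**

1. There is a polynomial-time estimator such that, for every $P\in\mathcal R$, we have $|\hat\lambda_2-\lambda_2|\le C\varepsilon_{n''}$ with probability at least $1-\delta$. Here $n''=\lfloor n/(2m)\rfloor\ge3$.
2. For every $\zeta>0$ there is $c_\zeta>0$ such that, for all large $n$, every estimator errs by more than $c_\zeta\max\{n^{-1/2},n^{-2a-\zeta}\}$ with probability at least $1/3$ on some $P\in\mathcal R$.

The minimax exponent is therefore $\min\{1/2,2a\}$. The upper bound needs no separation between $\lambda_2$ and the spectrum below it. The proof is in Appendix D.

## 6 Conclusions and Open Problems

Smoothness of the two eigenfunctions suffices to localize a Koopman eigenvalue, however the operator acts on other functions. The optimal accuracy is $n^{-1/2}$ above smoothness $d/4$ and $n^{-2\alpha/d}$ below it. Three questions remain.

- At $\alpha=d/4$ our bounds differ by $\sqrt{\log n}$. What is the exact rate?
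- For spectral gaps below the threshold we determine only the exponent. Is there a subpolynomial correction?
- Above the threshold, is there an asymptotically normal and efficient estimator under the same assumptions?

## A Proofs of Section 4.1

We have $G=D_bG_0D_a$, where $\|G_0\|\le B$ by (1). Here $D_a$ is diagonal with nonincreasing entries, the $i$-th being at most $\min\{1,(2/i)^a\}$. In particular, $G$ is compact and $\|G\|\le B$.

Horn's inequality [21] states that singular values satisfy $\prod_{i\le N}s_i(UV)\le\prod_{i\le N}s_i(U)s_i(V)$. Since $2^N/N!\le(6/N)^N$,
$$\prod_{i\le N}s_i(G)\le\big(B(6/N)^{a+b}\big)^N<(8\kappa)^{-N}.\tag{5}$$

**Proof of Theorem 3.** Suppose $z_1,\dots,z_N\in\Omega(r)$ are pairwise more than $16N\kappa r$ apart, with witnesses $(v_i,u_i)$. By (2),
$$|z_i-z_j|\,|v_i^*Gu_j|\le|v_i^*M_{z_j}u_j|+|v_i^*M_{z_i}u_j|\le2r.$$
Let $U$ and $V$ have columns $u_i$ and $v_i$. The diagonal entries of $V^*GU$ have modulus at least $1/(4\kappa)$, and the other entries have modulus at most $1/(8N\kappa)$. By Gershgorin's theorem, $|\det V^*GU|\ge(8\kappa)^{-N}$.

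On the other hand, Hadamard's inequality gives $\prod_is_i(U)\le1$ and $\prod_is_i(V)\le1$. Horn's inequality and (5) then give $|\det V^*GU|<(8\kappa)^{-N}$, a contradiction. So a maximal separated set has fewer than $N$ points, and the discs around them cover $\Omega(r)$. $\square$

**Proof of Theorem 4.** Otherwise there are $r_i\to0$ and $z_i\in\Omega(r_i)$, with witnesses $(v_i,u_i)$, such that $z_i$ is farther than $8\kappa r_i$ from $\Lambda_{4\kappa}$. The $z_i$ are bounded, because $|z_i|/(4\kappa)\le B+r_i$. Pass to a subsequence along which $z_i\to\lambda$, and $u_i\rightharpoonup u$ and $v_i\rightharpoonup v$ weakly.

Then $M_\lambda u=0$ and $M_\lambda^*v=0$. By (1) and the density of trigonometric polynomials, $u$ and $v$ represent right and left eigenfunctions. Since $G$ is compact, $Gu_i\to Gu$ in norm. Hence $|v^*Gu|\ge1/(4\kappa)$, and $\lambda\in\Lambda_{4\kappa}$.

For large $i$ we have $|v^*Gu_i|\ge1/(8\kappa)$. Lemma 1 gives
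$$|\lambda-z_i|\,|v^*Gu_i|=|v^*M_{z_i}u_i|\le r_i.$$
So $|\lambda-z_i|\le8\kappa r_i$, a contradiction. $\square$

## B Proofs of Section 4.2

We use Schur's test: a nonnegative matrix whose row and column sums are at most $t$ has operator norm at most $t$.

**Proof of Lemma 5.**

*Truncation.* By (1), the $(\ell',\ell)$ block of $M_z$ has norm at most $3B\,2^{-a\ell-b\ell'}$. In any row or column, the omitted weights form a geometric series whose first term is below $\varepsilon_n$. Schur's test, applied to the matrix of block norms, gives $C_0=3B/(1-2^{-s})$.

*Reduction.* For positive semidefinite $\Sigma$ and $\Sigma'$, the map
$$Z\mapsto\big(\mathbb E\operatorname{tr}(\Sigma'Z\Sigma Z^*)\big)^{1/2}=\big(\mathbb E\|\Sigma'^{1/2}Z\Sigma^{1/2}\|_{\rm HS}^2\big)^{1/2}$$
is a seminorm on random matrices. Since $\mathbb E[J_t\Sigma J_t^*]$ is positive semidefinite, its Hilbert–Schmidt norm is the supremum of $\mathbb E\operatorname{tr}(\Sigma'J_t\Sigma J_t^*)$ over such $\Sigma'$ with $\|\Sigma'\|_{\rm HS}\le1$.

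Split $J_t$ into its two off-diagonal parts, and each part into its two terms. Taking an adjoint only exchanges the roles of $\Sigma$ and $\Sigma'$. It therefore suffices to prove
$$\mathbb E\operatorname{tr}(\Sigma'Z\Sigma Z^*)\le Cn\varepsilon_n^2\,\|\Sigma\|_{\rm HS}\|\Sigma'\|_{\rm HS}\tag{6}$$
when the retained blocks of $Z$ are $2^{-a\ell-b\ell'}\mathbf e_{\ell'}(Y')\mathbf e_\ell(Y)^\top$. Here $Y$ and $Y'$ each have density at most $B$ and may be arbitrarily dependent.

*A fourth-moment bound.* For any matrix $F$ of the right size, orthonormality gives
$$\mathbb E|\mathbf e_\ell(Y)^\top F\mathbf e_k(Y)|^2\le2^{\ell+1}\,\mathbb E\|F\mathbf e_k(Y)\|^2\le2B\,2^\ell\|F\|_{\rm HS}^2.$$
By symmetry we may replace $2^\ell$ by $2^{\min\{\ell,k\}}=2^{(\ell+k)/2-|\ell-k|/2}$.

The trace in (6) is the sum, over retained pairs $(\ell',\ell)$ and $(k',k)$, of
$$2^{-a(\ell+k)-b(\ell'+k')}\,\big(\mathbf e_{k'}(Y')^\top\Sigma'_{k'\ell'}\mathbf e_{\ell'}(Y')\big)\big(\mathbf e_\ell(Y)^\top\Sigma_{\ell k}\mathbf e_k(Y)\big).$$
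Define
$$H_{\ell'\ell}=2^{(1/4-a)\ell+(1/4-b)\ell'}\,\mathbb 1\{2^{-a\ell-b\ell'}\ge\varepsilon_n\},\qquad \Gamma_{\ell k}=2^{-|\ell-k|/4}\|\Sigma_{\ell k}\|_{\rm HS},$$
and define $\Gamma'$ from $\Sigma'$ in the same way. Applying Cauchy–Schwarz to each term gives
$$\mathbb E\operatorname{tr}(\Sigma'Z\Sigma Z^*)\le2B\operatorname{tr}(\Gamma'H\Gamma H^\top)\le2B\|H\|^2\|\Sigma\|_{\rm HS}\|\Sigma'\|_{\rm HS}.\tag{7}$$

*The three regimes.*

- If $s>1/4$, the entries of $H$ have bounded sum. So $\|H\|\le C=C\sqrt n\,\varepsilon_n$.
- If $s<1/4$, let $\theta=1/(4s)-1>0$. The retained entries satisfy $H_{\ell'\ell}\le2^{\theta(a\ell+b\ell')}\le\varepsilon_n^{-\theta}$. Summing geometric series, each row and column sum is at most $C\varepsilon_n^{-\theta}=C\sqrt n\,\varepsilon_n$.
- If $s=1/4$, the entries of $H$ are at most one and only $O(\log n)$ levels occur. By Cauchy–Schwarz, the entries of $\Gamma$ on these levels sum to at most $C\sqrt{\log n}\,\|\Sigma\|_{\rm HS}$, and likewise for $\Gamma'$. Now use the middle expression in (7).

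This proves (6) in every case. $\square$

**Proof of Lemma 6.** Taking $\Sigma$ of rank one in Lemma 5 and using Jensen's inequality gives $\|J\|\le\sigma$. Also $\eta r\le1$. Since $J$ is skew-Hermitian, $\|\Pi\|\le1$, and $U=(1-\eta r)I-\eta J$ satisfies
$$\|U\|^2=(1-\eta r)^2+\eta^2\|J\|^2\le1-\eta r+1/n.$$

Let $\Sigma_t=\mathbb E\,y_ty_t^*$ and $\nu_t=(J_t-J)y_{t-1}$. The $\nu_t$ are martingale differences, and $y_t=Uy_{t-1}-\eta\nu_t$. Since $J_t$ is independent of $y_{t-1}$,
$$\Sigma_t=U\Sigma_{t-1}U^*+\eta^2\,\mathbb E\,\nu_t\nu_t^*,\qquad 0\preceq\mathbb E\,\nu_t\nu_t^*\preceq\mathbb E[J_t\Sigma_{t-1}J_t^*].$$
The Hilbert–Schmidt norm is monotone on positive semidefinite operators. So Lemma 5 gives, for $t\le n$,
$$\|\Sigma_t\|_{\rm HS}\le(1-\eta r+2/n)^t\le\exp(2-\eta rt).$$

Summing the recursion (4) gives $\eta(r+J)\sum_{t<n}y_t=y-y_n-\eta\sum_{t=1}^n\nu_t$. Therefore
$$(\hat\Pi-\Pi)y=-\Pi\Big(y_n+\eta\sum_{t=1}^n\nu_t\Big).$$
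By orthogonality of martingale differences,
$$\mathbb E|x^*(\hat\Pi-\Pi)y|^2\le2\|\Sigma_n\|_{\rm HS}+2\eta^2\sigma^2\sum_{t<n}\|\Sigma_t\|_{\rm HS}\le2\mathrm e^2\Big(\mathrm e^{-\eta rn}+\frac2{\eta rn}\Big)\le\frac{45}{\eta rn}.$$
Finally, $\eta n=1/(C_1\varepsilon_n)$. $\square$

**Proof of Theorem 7.** Write $\varepsilon=\varepsilon_{n'}$. If no level qualifies, claims 1 and 2 are trivial, and we choose $n_0$ to exclude this case from claim 3. Take $C_2\ge C_0/B$, so that $C_0\varepsilon\le r_j/2$ for all $j\le j_*$.

*One test.* Let $G_p$ be the leading $p\times p$ corner of $G$, padded with zeros. The factorization of $G$ and the choice of $p$ give $\|G-G_p\|\le1/(16\kappa)$. Hence $S$ is within $1/(16\kappa)$ of $\|\Pi_L^{1/2}G_p\Pi_R^{1/2}\|$.

This last norm is unchanged if $\Pi_L$ and $\Pi_R$ are replaced by their corners. To see this, apply $\|F\|^2=\|F^*F\|=\|FF^*\|$ once on each side.

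The plug-in map is uniformly continuous on bounded sets. So some constant accuracy in its $3p^2$ input entries makes the total error at most $1/(8\kappa)$. Apply Chebyshev's inequality, using Lemma 6 and the bound $4/n'$ on the variance of each estimated entry of $G_p$. At level $j$, one block errs by more than $1/(8\kappa)$ with probability at most $\pi_j=C_3\varepsilon2^j$.

If $4\pi_j\le1/4$, the median errs by more than $1/(8\kappa)$ with probability at most
$$2^m\pi_j^{m/2}=(4\pi_j)^{m/2}\le4\pi_j\,2^{2-m}\le4\pi_j\delta.$$
Call the test *accurate* when this does not happen.

*An accurate test keeps eigenvalues.* Suppose a level-$j$ square with center $z$ contains $\lambda\in\Lambda_\kappa$. Let $u$ and $v$ represent its eigenfunctions. Lemmas 1 and 5 bound both $\|\bar M_zu\|$ and $\|\bar M_z^*v\|$ by $B2^{-j}+C_0\varepsilon\le r_j$. So $S(z,r_j)\ge1/(2\kappa)$ by (3), and the square is kept.

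*An accurate test keeps only witnessed squares.* If a square is kept, then $S(z,r_j)\ge1/(4\kappa)$. The supremum in (3) is attained because $G$ is compact. Normalize a maximizer so that both factors in the denominator equal one. By Lemma 5 it is a $2r_j$-witness, so $z\in\Omega(2r_j)$.

*Union bound.* Let $\mathcal T_0$ be the four initial squares. For $j\ge1$, let $\mathcal T_j$ be the level-$j$ squares whose parent has its center in $\Omega(2r_{j-1})$. These families are deterministic, and $|\mathcal T_j|\le C_4$ by Theorem 3.

We have $\sum_{j\le j_*}\pi_j\le2C_3/C_2$. So a large $C_2$ ensures that all tests in all the $\mathcal T_j$ are accurate with probability at least $1-\delta$. On this event, induction on $j$ shows that only squares of $\mathcal T_j$ are tested, and that every square meeting $\Lambda_\kappa$ is kept. This proves claim 1.

Every point of $\hat\Omega$ is within $2^{-j_*}<2C_2\varepsilon$ of $\Omega(2r_{j_*})$. Theorem 3 now gives claim 2. Theorem 4 gives claim 3 once $2r_{j_*}\le r_0$. $\square$

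## C Proofs of Section 4.3

**Building Blocks.** Fix two disjoint cubes in $\mathbb T^d$. In the first, fix smooth, real, orthonormal, mean-zero functions $h_1,h_2,\dots$, and write $h=h_1$.

Split the second cube into $k$ congruent cells, where $k$ is a $d$-th power. In cell $j$, place a rescaled copy $g_j$ of a fixed smooth bump that is odd about the center of the cell, with $\|g_j\|_{L^2}^2=1/k$. For coefficients $|t_j|\le1$,
$$\Big\|\sum_jt_jg_j\Big\|_\infty\le C,\qquad \Big\|\sum_jt_jg_j\Big\|_a\le Ck^a.\tag{8}$$
The second bound follows by differentiation at integer Sobolev orders, and by interpolation between them. For $\omega\in\{\pm1\}^k$, let $\xi_\omega=\sum_j\omega_jg_j$. It has unit $L^2$ norm.

**Lemma 11 (Hiding a Direction).** Let $\bar p\ge1/2$ be a density on $\mathbb T^d\times\mathbb T^d$. Let $F$ and $F'$ be supported in the first cube, with $L^2$ norms at most one. Suppose that
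$$p_\omega(x,y)=\bar p(x,y)+\xi_\omega(x)F(y)+F'(x)\xi_\omega(y)$$
is nonnegative for every $\omega$. If $k\ge1000n^2$ and $\omega$ is uniform, then $\mathrm{TV}(\mathbb E_\omega p_\omega^{\otimes n},\bar p^{\otimes n})\le1/20$.

*Proof.* The functions $f_j(x,y)=g_j(x)F(y)+F'(x)g_j(y)$ have disjoint supports and integrate to zero. Also $c_j=\int f_j^2/\bar p\le4/k$. Therefore
$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\sum_j\omega_j\omega_j'c_j\Big)^n\le\prod_j\cosh(nc_j)\le\exp(8n^2/k).$$
Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. $\square$

**Proof of Theorem 8.**

*Reduction.* We construct priors on $\mathcal P_0$, indexed by $\tau\in[0,1]$, with two properties. Every chain in the $\tau$-th prior has $\lambda_\tau=c+\tau\Delta$ in $\Lambda_\kappa$. The law of the data under each prior is within total variation $1/10$ of a single law $Q$.

Coverage with probability $1/2$ would then imply that, under $Q$, each $\lambda_\tau$ is covered with probability at least $0.4$. Integrating over $\tau$, the discs cover an expected length of at least $0.4\Delta$ of the real line. So their radius is at least $0.2\Delta/N'$. It remains to achieve $\Delta\asymp n^{-1/2}$ and $\Delta\asymp n^{-2s}$.

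*The parametric term.* Use the transition density $1+(c+\tau c'n^{-1/2})h(x)h(y)$, for small constants $c$ and $c'$. Both eigenfunctions are $h$. The one-sample $\chi^2$ divergence from $\tau=0$ is at most $2c'^2/n$. So we may take $\Delta=c'n^{-1/2}$.

*The nonparametric term.* Assume $s=a$. Reversing time exchanges left and right and handles $s=b$. Fix an integer $D\ge2$ with $2a(D-1)>1$. Let $k$ be the least $d$-th power above $1000n^2$, and put $\epsilon=k^{-a}$, $\rho=\tau\epsilon$ and $\xi=\xi_\omega$.

Define $T$ on the orthonormal family $\mathcal B=\{h_1,\dots,h_D,\xi\}$ by
$$\begin{aligned}Th_1&=h_1+\epsilon h_2+\epsilon(1+\rho)\xi,\\ Th_j&=h_j+h_{j+1}\qquad(2\le j<D),\\ Th_D&=h_D+\xi+\tau\rho^{D-1}h_1,\\ T\xi&=\tau h_1-h_2.\end{aligned}$$
Let $p_{\tau,\omega}(x,y)=1+c\sum_{f\in\mathcal B}(Tf)(x)f(y)$. For a small constant $c$, this is a transition density in $\mathcal P_0$. Its Koopman operator equals $cT$ on the span of $\mathcal B$.

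Set
$$\phi=h_1+\epsilon\xi,\qquad \psi=h_1+\sum_{j=2}^D\tau\rho^{j-2}h_j.$$
The $h_2$ terms cancel in $T\phi$, which leaves $T\phi=(1+\rho)\phi$. On the left,
$$\langle\psi,Th_1\rangle=1+\rho,\qquad \langle\psi,Th_j\rangle=(1+\rho)\tau\rho^{j-2}\quad(2\le j\le D),\qquad \langle\psi,T\xi\rangle=0.$$
So $T^*\psi=(1+\rho)\psi$. Moreover $\langle\psi,\phi\rangle=1$, and both $\|\phi\|_a$ and $\|\psi\|_b$ are bounded, the former by (8). Hence $\lambda_\tau=c(1+\tau\epsilon)\in\Lambda_\kappa$, which gives $\Delta=c\epsilon\asymp n^{-2a}$.

Let $\bar p_\tau=\mathbb E_\omega p_{\tau,\omega}$. The density $p_{\tau,\omega}$ has no $\xi(x)\xi(y)$ term. So Lemma 11 puts the mixture within $1/20$ of $\bar p_\tau^{\otimes n}$. Also
$$\bar p_\tau-\bar p_0=c\tau\rho^{D-1}h_1(x)h_D(y),$$
so $\mathrm{TV}(\bar p_\tau^{\otimes n},\bar p_0^{\otimes n})\le n\epsilon^{D-1}\to0$. Take $Q=\bar p_0^{\otimes n}$.

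*Isolation.* At $\epsilon=0$ we have $Th_1=h_1$. Modulo $h_1$, the map $T-I$ sends $h_2\mapsto h_3\mapsto\cdots\mapsto h_D\mapsto\xi\mapsto-h_2-\xi$. This map is invertible and does not depend on $\tau$. By continuity, for small $\epsilon$ the eigenvalue $\lambda_\tau$ is simple and uniformly separated from the rest of the spectrum. $\square$

**Proof of Proposition 9.** The chain with density $\bar p=1+ch(x)h(y)$ has $c\in\Lambda_\kappa$. The reversible chains
$$p_\omega=\bar p+c\,h(x)\xi_\omega(y)+c\,\xi_\omega(x)h(y)$$
have spectrum $\{0,\,1,\,c(1\pm\sqrt5)/2\}$. For small $c$, this set is at distance at least $c/2$ from $c$. By Lemma 11, the output contains $c$ with probability at least $0.85$ under their mixture, and hence under some $p_\omega$. $\square$

## D Proofs of Section 5

**Proof of Theorem 10, part 1.** Let $\tilde{\mathcal K}q=\mathcal Kq-2\mathbb E[q(X)]$. This moves the eigenvalue of the constants to $-1$, so the top of the spectrum is $\lambda_2$. Replace $L_z(w,q)$ by $\langle w,(\tilde{\mathcal K}-z)q\rangle$.

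Use half of the data to give each remaining transition an independent state $\tilde X_t$. In $A_t$, replace $\mathbf e_\ell(X_t')$ by $\mathbf e_\ell(X_t')-2\mathbf e_\ell(\tilde X_t)$. Identity (2) is unchanged. The extra term satisfies (6) and adds $2B$ to the constant bounding $L_z$ in (1). So Theorem 7 holds with larger constants.

Let $\hat\lambda_2=\max_{z\in\hat\Omega}\operatorname{Re}z$, or $0$ if $\hat\Omega$ is empty. If no level qualifies, the claim is trivial. Otherwise, work on the event in the proof of Theorem 7. Validity gives $\hat\lambda_2\ge\lambda_2$.

Every kept center $z$ at the last level has a $2r_{j_*}$-witness $(w,q)$. Since $\mathcal W=\mathcal Q$, we may test $q$ against itself:
$$|\langle q,(\tilde{\mathcal K}-z)q\rangle|\le2r_{j_*}.$$
Also $1/(4\kappa)\le|\langle w,q\rangle|\le\sqrt{B\langle q,q\rangle}$. Hence $\operatorname{Re}z\le\lambda_2+32B\kappa^2r_{j_*}$. Adding the side length $2^{-j_*}$ proves the claim. $\square$

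**Proof of Theorem 10, part 2.** The parametric family in Appendix C is reversible and has $\lambda_2=\lambda_\tau$. Comparing $\tau=0$ with $\tau=1$ gives the term $n^{-1/2}$.

*Construction.* For the other term, fix an integer $D\ge2a/\zeta$. Let $k$ be the least $d$-th power above $10n^{1+1/D}$. Put $\epsilon=k^{-a}$ and $\xi=\sum_jg_j$. Given $\theta\in[1,2]^k$, the chain makes each of the following moves with probability $1/2$.

- *Global move:* use the transition density $1+c[h(x)h(y)+\epsilon h(x)\xi(y)+\epsilon\xi(x)h(y)]$, with $c$ a small constant.
- *Local move:* from cell $j$, reflect through the center of the cell with probability $\theta_j/2$. Otherwise, or from outside the cells, stay put.

Both moves are reversible for the uniform law. Let $E_j$ be the orthogonal projection onto odd functions supported in cell $j$. On mean-zero functions,
$$2\mathcal K-I=-\sum_j\theta_jE_j+c\,(hh^*+\epsilon h\xi^*+\epsilon\xi h^*).$$

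By the intermediate value theorem, some $t\in[c,c+c^2\epsilon^2]$ solves
$$t=c+\frac{c^2\epsilon^2}k\sum_j\frac1{t+\theta_j}.$$
Then $\phi=h+c\epsilon\sum_jg_j/(t+\theta_j)$ satisfies $(2\mathcal K-I)\phi=t\phi$.

The quadratic form of $2\mathcal K-I$ is nonpositive on mean-zero functions orthogonal to $h$. By the min–max principle, $t$ is therefore the top of its spectrum on mean-zero functions. By (8), the chain belongs to $\mathcal R$, and
$$\lambda_2=\frac{1+c}2+\frac{c^2\epsilon^2}{2k}\sum_j\frac1{c+\theta_j}+O(\epsilon^4).\tag{9}$$

*Two priors.* On the points $1+i/(D+1)$, for $0\le i\le D+1$, place the weights $2^{-D}\binom{D+1}i$. The even indices define one probability distribution and the odd indices define another. The difference of their expectations is a multiple of a finite difference of order $D+1$.

They therefore agree on polynomials of degree at most $D$. They disagree on $1/(c+\theta)$, whose derivative of order $D+1$ never vanishes. Draw the $\theta_j$ independently from one distribution or the other. By (9) and the law of large numbers, $\lambda_2$ concentrates within $o(\epsilon^2)$ of two values that differ by a positive constant times $\epsilon^2$.

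*Indistinguishability.* The states $X_1,\dots,X_n$ are uniform under both priors. Given them, the law of the successors is a polynomial in $\theta$. Its degree in $\theta_j$ is at most the number of states in cell $j$. So the two mixtures coincide unless some cell contains more than $D$ states. That event has probability at most $k(n/k)^{D+1}\le1/10$.

Suppose an estimator had error at most a sufficiently small constant times $\epsilon^2$, with probability $2/3$, on all of $\mathcal R$. It would distinguish the two mixtures with total error at most $2/3+o(1)$. This is impossible, because their total variation distance is at most $1/10$. Finally, $\epsilon^2\asymp n^{-2a(1+1/D)}\ge n^{-2a-\zeta}$. $\square$
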